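\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}

\title{Zero-Error Complementary Delivery by Sorting:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes a memoryless tuple of correlated finite-alphabet sources
and broadcasts one prefix-free message. Each decoder holds some of the sources
and must recover the others without error. The optimal expected rate is known
to be the largest of the decoders' conditional entropies. We give a short,
elementary proof of this theorem for any finite number of sources and decoders.
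The code lists the source blocks from most to least probable, colors them
greedily, and sends the color. One counting inequality and the variance of an
i.i.d.\ sum then give the rate. No graph entropy, types, typical sets, random
binning or fallback transmission is needed. Replacing the coloring by a
sampling step also gives, with zero error, the rates that Ravi and Dey achieve
for function computation.
\end{abstract}

\section{Introduction}

We study the \emph{complementary delivery} problem. An encoder sees $n$
independent copies of a pair $(X,Y)$ on finite alphabets and sends one
variable-length message to two decoders. One decoder knows $X^n$ and needs
$Y^n$, and the other knows $Y^n$ and needs $X^n$. Ravi and Dey
\cite[Theorems~1 and~2]{RD} show that the optimal zero-error rate is
$\max\{H(Y|X),H(X|Y)\}$, and that the analogous formula holds for any finite
number of sources and decoders. Our aim is a simpler proof of these two
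theorems.

The converse is a standard one-line argument. For achievability we know of
three earlier proofs. The one in \cite{RD} expresses the rate through chromatic
entropy. It then invokes a theorem of Tuncel, Nayak, Koulgi and Rose
\cite{TNKR} on families of graphs, together with the equality of two graph
entropies on perfect graphs.

The other two are shorter. Both appear in the work of Kimura, Uyematsu and
Kuzuoka, who had obtained the two-decoder formula in 2007
\cite[Theorem~6]{KUK}. One starts from a code with vanishing error and sends
the source uncoded whenever that code would fail; see also
\cite[Theorem~1]{SJ}. This reduction is brief, but it leaves the construction
of the code to a Slepian--Wolf theorem \cite{SW}. Written out with the usual
proof of that theorem, it needs typical sets, random binning, an error analysis
and derandomization, followed by the fallback. The remaining proof sends the
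joint type and colors each type class separately, using K\"onig's theorem for
two decoders \cite{KUK} and a maximum-degree bound for more \cite{KUKW}. It
needs the number of types, the sizes of conditional type classes and the
convergence of empirical conditional entropies. This is the closest work to
ours.

Both of these proofs first restrict attention to sets of nearly equiprobable
blocks. Our observation is that this step can be dropped. Sorting the blocks by
their \emph{joint} probability sorts the \emph{conditional} distributions of
all the decoders at once. A single greedy pass in this order therefore gives
every block a color that is at most the sum of its reciprocal conditional
probabilities. The code is deterministic, and the same inequality covers every
block, so there is no exceptional event to estimate or repair. Unlike the
type-based codes, it does depend on the source distribution.

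The ingredients are classical. Greedy coloring is folklore. Bounding the rank
of an outcome by its reciprocal probability goes back at least to Wyner
\cite{Wyner}, and sending that rank with a prefix code for the integers to
Elias \cite{Elias}. Our contribution is to combine them so that one integer
serves all the decoders. We have not found this argument in the literature.

Ravi and Dey also treat decoders that want functions of $(X,Y)$. For
completeness, we derive their achievable rates for that problem directly with
zero error. The proof for complementary delivery does not depend on this part.

Section~\ref{sec:problem} sets up the model, Section~\ref{sec:results} states
the theorems, and Section~\ref{sec:proofs} proves them.

\section{Problem formulation and definitions}
\label{sec:problem}

All alphabets are finite unless we say otherwise, and logarithms are to base
$2$. Distributions need not have full support.

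\subsection{Problem formulation: function computation}

The encoder observes $V^n$, a block of $n$ independent copies of a source $V$.
For $1\le i\le m$, let $S_i=s_i(V)$ and $Z_i=f_i(V)$. Decoder $i$ knows $S_i^n$
and wants $Z_i^n$. Bold letters denote blocks, functions act on blocks letter
by letter, and $p(\bv)=\Pr\{V^n=\bv\}$.

A \emph{zero-error code} is a map $\phi$ from blocks to binary strings whose
image is prefix-free, such that $\phi(V^n)$ and $S_i^n$ determine $Z_i^n$ with
probability one for every $i$. Blocks of probability zero may reuse any
codeword, so we ignore them. Let $R_0^n$ be the least value of
$\frac1n\E|\phi(V^n)|$ over such codes. Concatenation shows that $nR_0^n$ is
subadditive, so $R_0^*=\lim_n R_0^n$ exists. We write $R_\epsilon^*$ for the
infimum of the rates of fixed-length codes whose block error probability tends
to zero.

The function computation problem of \cite{RD} is the case $m=2$, $V=(X,Y)$,
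$S_1=X$, $S_2=Y$.

\subsection{Problem formulation: index coding}

In \emph{complementary delivery index coding}, $V=(X_1,\dots,X_K)$ and
$S_i=X_{A_i}$ for a set $A_i\subseteq\{1,\dots,K\}$. Decoder $i$ wants the
remaining sources $X_{A_i^c}$. Since it already has $X_{A_i}$, we may take
$Z_i=V$. Note that $H(V|S_i)=H(X_{A_i^c}|X_{A_i})$.

\subsection{Graph theoretic definitions}

\begin{definition}
Two distinct blocks $\bv,\bw$ of positive probability are \emph{neighbors} if
$s_i(\bv)=s_i(\bw)$ for some $i$. A \emph{coloring} assigns a positive integer
to each block of positive probability so that neighbors get different integers.
\end{definition}

The next definition follows \cite{RD} and is needed only for
Theorem~\ref{thm:fun}.

\begin{definition}
The graph $G(f_1,f_2)$ has the support of $(X,Y)$ as its vertex set. Two points
are adjacent if they lie in one row (same $x$) and differ in $f_1$, or lie in
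one column (same $y$) and differ in $f_2$. The functions $f_1,f_2$ are
\emph{compatible} if $G(f_1,f_2)=G(h,h)$ for some function $h$.
\end{definition}

For $G=G(f_1,f_2)$, put
\begin{align*}
R_I&=\min_U\max\{I(U;Y|X),\,I(U;X|Y)\},\\
H_G(X,Y)&=\min_U I(U;X,Y),
\end{align*}
where $U$ ranges over random independent sets of $G$ that contain $(X,Y)$ with
probability one.

\section{Main results}
\label{sec:results}

We begin with two decoders.

\begin{theorem}
\label{thm:two}
For complementary delivery of an i.i.d.\ pair $(X,Y)$ on finite alphabets,
$R_0^*=\max\{H(Y|X),H(X|Y)\}$.
\end{theorem}

This is a special case of the next statement, which is \cite[Theorem~2]{RD}
together with a rate of convergence.

\begin{theorem}
\label{thm:many}
For complementary delivery index coding with an i.i.d.\ finite-alphabet source
and $m$ decoders, let $R=\max_i H(X_{A_i^c}|X_{A_i})$. Then
\[
R\le R_0^n\le R+O(n^{-1/2}),
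\]
where the implied constant depends only on the source distribution and
$A_1,\dots,A_m$. In particular, $R_0^*=R$.
\end{theorem}

The last theorem concerns general demands.

\begin{theorem}
\label{thm:fun}
For two-decoder function computation with an i.i.d.\ pair $(X,Y)$ on finite
alphabets, let $R_C=\max\{H(Z_1|X),H(Z_2|Y)\}$.
\begin{enumerate}
\item[(i)] $R_C\le R_\epsilon^*\le R_0^*\le R_I\le H_G(X,Y)$.
\item[(ii)] If $f_1,f_2$ are compatible, or if $X$ and $Y$ are both binary,
then $R_\epsilon^*=R_0^*=R_C$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:fun} contains all of \cite[Theorem~3]{RD} except the lower
bound called $R_O$ there.\footnote{As printed, $R_O$ is a maximum over
auxiliary variables restricted only in cardinality. Choosing $(X,Y)$ as the
auxiliary variable gives $R_O\ge H(Y|X)$, whereas constant demands need rate
zero. So that bound does not hold as printed.} Only its proof is offered as
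new: the zero-error assertions also follow from \cite{RD} and the fallback
argument of \cite{KUK,SJ}, and the case $f_1=f_2$ is
\cite[Theorem~1]{RDrelay}.

\section{Proofs of the results}
\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:two} and~\ref{thm:many}}

Write $p_i(\bv)=p(\bv)/\Pr\{S_i^n=s_i(\bv)\}$ for the conditional probability
of $\bv$ given what decoder $i$ knows.

\begin{lemma}
\label{lem:sort}
There is a coloring $c$ such that, for every block $\bv$ of positive
probability,
\[
c(\bv)\le\sum_{i=1}^m\frac1{p_i(\bv)}.
\]
\end{lemma}

\begin{IEEEproof}
List the blocks from most to least probable, breaking ties arbitrarily. Give
each block in turn the least positive integer not given to an earlier neighbor.

Fix $\bv$. Let $N_i$ consist of $\bv$ and the earlier blocks $\bw$ with
$s_i(\bw)=s_i(\bv)$. Each member of $N_i$ has probability at least $p(\bv)$, so
\[
|N_i|\,p(\bv)\le\Pr\{S_i^n=s_i(\bv)\},
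\]
that is, $|N_i|\le1/p_i(\bv)$. The union of the $N_i$ consists of $\bv$ and its
earlier neighbors, so $c(\bv)\le|\bigcup_iN_i|\le\sum_i|N_i|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:many}]
The encoder sends $c(V^n)$. Blocks with the same value of $s_i$ have different
colors, so every decoder recovers $V^n$.

Put $L_i=-\log p_i(V^n)$. Lemma~\ref{lem:sort} gives
\begin{equation}
\E\log c(V^n)\le\log m+\E\max_iL_i.
\label{eq:color}
\end{equation}
Each $L_i$ is a sum of $n$ i.i.d.\ terms with mean $H(V|S_i)\le R$ and some
finite variance $\sigma_i^2$. Hence
$\max_iL_i\le nR+\sum_i|L_i-\E L_i|$, and by the Cauchy--Schwarz inequality,
\begin{equation}
\E\max_iL_i\le nR+\sqrt n\sum_i\sigma_i.
\label{eq:mean}
\end{equation}

To send the integer $c$, write it in base $2^k$ with $k=\lceil\sqrt n\,\rceil$.
Spend $k$ bits on each digit and one more bit to say whether that digit is the
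last. This code is prefix-free, and its length is at most
\begin{equation}
(k+1)\Big(\frac{\log c}{k}+1\Big)=\Big(1+\frac1k\Big)\log c+k+1.
\label{eq:length}
\end{equation}
By \eqref{eq:color}--\eqref{eq:length}, the expected length is at most
$nR+O(\sqrt n)$.

Conversely, the message $M$ of any zero-error code is prefix-free and, together
with $S_i^n$, determines $V^n$. Thus for every $i$,
\[
\E|M|\ge H(M)\ge H(V^n|S_i^n)=nH(V|S_i).
\]
Therefore $R_0^n\ge R$.
\end{IEEEproof}

Theorem~\ref{thm:two} is the case $K=m=2$, $A_i=\{i\}$. This completes the
proof of both theorems. The two remarks below are by-products.

\begin{remark}
The formula $R_0^*=R$ also holds for countable alphabets if $R<\infty$. The
blocks can still be listed by decreasing probability, and the $L^1$ law of
large numbers gives $\E|L_i-\E L_i|=o(n)$ in place of the variance bound.
\end{remark}

\begin{remark}
The quantity $\E\max_iL_i$ also bounds every zero-error code from below. Apply
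Kraft's inequality to the blocks sharing one value of $s_i$, and average over
that value, to get $\E\,2^{L_i-|M|}\le1$. Summing over $i$ and using Jensen's
inequality gives
\[
\E|M|\ge\E\max_iL_i-\log m.
\]
For example, let $X,Y$ be independent Bernoulli$(1/3)$ variables. Then
$\E\max_iL_i=nR+\frac12\E|L_1-L_2|$, and the last term has order $\sqrt n$ by
the central limit theorem. So the order $n^{-1/2}$ in Theorem~\ref{thm:many}
cannot be improved in general.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fun}}

We need a substitute for \eqref{eq:color}. The decoders will guess repeatedly,
and the encoder will name the first round in which they are all right. The
guesses use the correlated sampling of \cite{KT,Hol}. Sending the index of a
successful trial is familiar from \cite{HJMR}, and shared sampling is used in
place of covering and packing arguments in \cite{LA}.

\begin{lemma}
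\label{lem:guess}
Let $U$ be a finite-valued variable, jointly distributed with $V$. Suppose that
for each $i$ there is a function $g_i$ with $Z_i=g_i(U,S_i)$ almost surely.
Then $R_0^*\le\max_iI(U;V|S_i)$.
\end{lemma}

\begin{IEEEproof}
Let $(U^n,V^n)$ consist of independent copies of $(U,V)$. Write $q(\bu|\bv)$
and $q_i(\bu|\bs)$ for the laws of $U^n$ given $V^n=\bv$ and given $S_i^n=\bs$.

A \emph{round} is an infinite sequence of independent uniform points
$(\bu,t)\in\mathcal U^n\times[0,1]$, known to all parties. A decoder $i$ that
holds $\bs$ takes the first point in the region $\{t<q_i(\bu|\bs)\}$ and
guesses $g_i(\bu,\bs)$. This region has area $1$, where $\mathcal U^n$ carries
counting measure.

Fix $\bv$ with $p(\bv)>0$, and put $a(\bu)=\min_iq_i(\bu|s_i(\bv))$. Note that
$a(\bu)>0$ whenever $q(\bu|\bv)>0$. The union of the decoders' regions has area
at most $m$, and the first point to land in it is uniform on it. If this point
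has $t<a(\bu)$ and $q(\bu|\bv)>0$, then all the decoders take it and all guess
correctly. So a round succeeds with probability at least
\[
\theta=\frac1m\sum_{\bu:\,q(\bu|\bv)>0}a(\bu)
=\frac1m\,\E_\bv\frac{a(U^n)}{q(U^n|\bv)}>0,
\]
where $\E_\bv$ denotes expectation given $V^n=\bv$.

Draw independent rounds $1,2,\dots$, and let $c(\bv)$ be the first that
succeeds for $\bv$. Then $\E c(\bv)\le1/\theta$, and two uses of Jensen's
inequality give
\[
\E\log c(\bv)\le\log\frac1\theta
\le\log m+\E_\bv\log\frac{q(U^n|\bv)}{a(U^n)}.
\]
Almost surely, all guesses are defined and all $c(\bv)$ are finite. Average
over $\bv$, and fix such a realization of the rounds for which
$\sum_\bv p(\bv)\log c(\bv)$ is at most its mean. Now $c(V^n)$ is a
deterministic zero-error message that satisfies \eqref{eq:color} with
\[
L_i=\log\frac{q(U^n|V^n)}{q_i(U^n|S_i^n)}.
\]
This is a sum of $n$ bounded i.i.d.\ terms with mean $I(U;V|S_i)$. Hence
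\eqref{eq:mean} and \eqref{eq:length} apply with $R=\max_iI(U;V|S_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (i)]
By Fano's inequality, a fixed-length code with rate $r$, message $M$ and
vanishing error satisfies
\[
nr\ge I(M;Z_i^n|S_i^n)\ge nH(Z_i|S_i)-o(n).
\]
So $R_C\le R_\epsilon^*$.

Next, apply an optimal zero-error code of length $n$ to $N$ successive blocks,
and pad or truncate the output to $\lceil Nn(R_0^n+\delta)\rceil$ bits. Any
leftover letters are sent uncoded. For each $\delta>0$, the probability of
truncation vanishes as $N\to\infty$. So $R_\epsilon^*\le R_0^*$.

Finally, within an independent set of $G$, the function $f_1$ is constant on
each row and $f_2$ on each column. Every $U$ in the definition of $R_I$
therefore meets the hypothesis of Lemma~\ref{lem:guess}, and $R_0^*\le R_I$.
Since $S_i$ is a function of $V$, we have $I(U;V|S_i)\le I(U;V)$, which gives
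$R_I\le H_G(X,Y)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (ii)]
By part (i), it suffices to show $R_0^*\le R_C$. Suppose $G=G(h,h)$. On the
support, $h$ has the same level sets as $f_1$ in each row and as $f_2$ in each
column. So Lemma~\ref{lem:guess} applies to $U=h(X,Y)$, and
$I(U;V|S_i)=H(U|S_i)=H(Z_i|S_i)$.

Now let $X,Y$ be binary, so that the support lies in the corners of a square.
Link two support points if they share a row or column and are \emph{not}
adjacent in $G$. Let $h$ label the connected components under these links. If
$h$ separates the ends of every edge of $G$, then $G=G(h,h)$ and we are done.
Otherwise, the ends of some edge are linked through the other three sides of
the square, so this is the only edge of $G$. By symmetry, assume it lies in a
row. Then $Z_2$ is a function of $Y$, and decoder~2 needs no message.
Lemma~\ref{lem:guess} with $m=1$ and $U=Z_1$ gives $R_0^*\le H(Z_1|X)=R_C$.
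\end{IEEEproof}

\end{document}
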